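# Identification and Sieve Estimation in k-out-of-n Systems under Limited Independence

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper asks how much independence is needed to recover the component lifetime distributions of a k-out-of-n system from autopsy data. Suppose only that every $d$ of the lifetimes are independent, and put $d^*=\max\{k,n-k+2\}$. If $d<d^*$, the marginals are not identified at any joint law with a continuous positive density. If $2<k<n$ and $d\ge d^*\ge6$, they are identified under an explicit, generic heterogeneity condition. The restriction $d^*\ge 6$ is automatic for $n\ge9$. For these systems and marginals with $\gamma\ge3$ bounded derivatives, the minimax rate is found in the uniform metric on interior intervals where the condition holds. With $N$ observations it is $N^{-1/2}$ for $d>d^*$. At $d=d^*$ it is $(\log N/N)^{\gamma/(2\gamma+1)}$ if $k<n/2+1$ and $(\log N/N)^{\gamma/(2\gamma+3)}$ otherwise. A projected extremum sieve estimator attains these rates.

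**Keywords:** k-out-of-n systems, competing risks, d-wise independence, sieve estimation, minimax rates

## 1 Introduction

The subject of this paper is nonparametric inference in a k-out-of-n system whose components need not be mutually independent. The system stops at the $(n-k+1)$-th component failure, and an autopsy reveals that time and the set of failed components. The case $k=n$ is the competing risks model. An ascending auction of $k-1$ identical objects to $n$ bidders with unit demands and private values produces the same kind of data: a price and a set of winners.

Komarova (2017) establishes identification and the consistency of an extremum sieve estimator for $2\le k\le n$ under mutual independence, and leaves rates of convergence open. Her estimator fits $n$ unknown functions to $\binom n{k-1}$ equations. The two numbers agree for $k=2$ and $k=n$, but in between there is a surplus of equations. This paper determines how far the surplus allows independence to be weakened, without covariates or a parametric copula.

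Lifetimes are *$d$-wise independent* if every $d$ of them are mutually independent. The critical order turns out to be
$$d^*=\max\{k,\;n-k+2\}.$$
Below it, at any law with a continuous positive density, every small interior perturbation of the marginals can be offset exactly by a change in the dependence. Thus in competing risks and single-object auctions, even $(n-1)$-wise independence is insufficient.

For $2<k<n$ and $d^*\ge6$ the bound is sharp: $d^*$-wise independence identifies generic marginals. When $k$ is near $n/2$, independence is therefore needed only within groups of about half the components. A restriction on the marginals is unavoidable, since identical components are not identified even when $d=n-1$.

For the same systems, with smooth heterogeneous marginals and on interior intervals, the paper also finds the best rate of estimation. It is slower than $N^{-1/2}$ at $d=d^*$, and one more order of independence restores $N^{-1/2}$. The positive results leave out the nine systems with $2<k<n$ and $d^*\le5$, all of which have $n\le8$. For those, only the negative results are proved.

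Section 2 treats identifiability, Section 3 treats estimation, and Section 4 gives examples. Proofs are in the Appendix.

**Related literature**

Identification from autopsy data under mutual independence is studied by Meilijson (1981), Nowik (1990), Antoine, Doss and Hollander (1993) and Komarova (2013a, 2017). For auctions with independent values, rates are obtained by Menzel and Morganti (2013) in the symmetric case and by Cherapanamjeri et al. (2022) in the asymmetric case.

With unrestricted dependence, competing risks are not identified (Cox, 1962; Tsiatis, 1975). Bounds for coherent systems and auctions are given by Deshpande and Karia (1997) and Komarova (2013b). Heckman and Honoré (1989) restore identification by means of covariates. I know of no identification result for autopsy data at intermediate orders of independence.

Three tools are borrowed. The link between limited independence and polynomials of low degree is standard; see Benjamini, Gurel-Gurevich and Peled (2012). The decomposition by degree of functions on subsets of fixed size is described in Filmus (2016). The products over pairings used in the Appendix, and Segre's cubic relation among them, come from classical invariant theory; see Howard et al. (2009).

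## 2 Identifiability

Let $2\le k\le n$ and $2\le d\le n$. Time is scaled so that the lifetimes $X_1,\dots,X_n$ lie in $[0,1]$. Throughout, $J\subset(0,1)$ is a compact interval of positive length. Write
$$r=n-k+1,\qquad s=k-1,\qquad m=\min\{r,s\},\qquad L=\max\{r,s\}.$$
An autopsy finds $r$ failed and $s$ surviving components, and $d^*=L+1=n-m+1$.

Let $\mathcal P_d$ be the class of $d$-wise independent laws with absolutely continuous marginals. Ties have probability zero under such laws. An observation is $(Z,D)$, where $Z$ is the $r$-th smallest lifetime and $D=\{i:X_i\le Z\}$ belongs to the family $\mathcal A$ of $r$-subsets of $\{1,\dots,n\}$. For $P\in\mathcal P_d$, let $F^P$ be the vector of marginal distribution functions, and let $g^P(t)\in\mathbb R^{\mathcal A}$ be the density of $(Z,D)$.

Under mutual independence with marginals $F$ and $f=F'$, this density is $g^F(t)=g(F(t),f(t))$, where
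$$g_A(x,v)=\sum_{i\in A}v_i\prod_{l\in A\setminus\{i\}}x_l\prod_{l\notin A}(1-x_l).$$
Komarova's operator is $B(F)(t)=\int_0^tg^F$.

Let $V_j\subseteq\mathbb R^{\mathcal A}$ be spanned by the functions of $A$ that depend only on $A\cap U$ for some set $U$ with $|U|\le j$. For $j\le r$ it is spanned by the indicators $\chi_U(A)=1\{U\subseteq A\}$ with $|U|=j$, because $\sum_{l\notin U}\chi_{U\cup\{l\}}=(r-|U|)\chi_U$. A member of $\mathcal A$ is determined by its $r$ elements and also by its $s$ non-elements, so $V_m=\mathbb R^{\mathcal A}$.

Let $\Pi_d$ be the orthogonal projection onto $V_{n-d}^\perp$. In particular, $\Pi_d=0$ when $d<d^*$.

**Proposition 2.1.** *If $P\in\mathcal P_d$ has marginals $F$, then $\Pi_dg^P=\Pi_dg^F$ a.e.*

The next theorem shows that, locally, the data say nothing else about the marginals.

**Theorem 2.2.** *Let $d<n$, and let $P\in\mathcal P_d$ have marginals $F$ and a continuous positive density on $[0,1]^n$. There is $\varepsilon>0$ with the following property. If $\tilde F$ is $C^1$, equals $F$ outside $J$, and satisfies $\sup|\tilde f-f|<\varepsilon$, then some $\tilde P\in\mathcal P_d$ with a continuous positive density has marginals $\tilde F$ and*
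$$g^{\tilde P}=g^P+\Pi_d\big(g^{\tilde F}-g^F\big).\tag{2.1}$$

**Corollary 2.3.** *The laws $P$ and $\tilde P$ in Theorem 2.2 generate the same data in each of these cases:*

*(i) $d<d^*$;*

*(ii) $F_1=\dots=F_n$ and $\tilde F_1=\dots=\tilde F_n$.*

In case (i), $\Pi_d=0$. In case (ii), $g_A^{\tilde F}-g_A^F$ does not depend on $A$, so $\Pi_d$ annihilates it.

The positive result requires the components to differ. Put $x_0=1$ if $r<s$ and $x_0=0$ if $r>s$. The following conditions concern a $C^2$ vector $F$ at one time $t\in(0,1)$.

**Conditions (H).**

*(H1) The values $F_i(t)$ are distinct and lie in $(0,1)$. No polynomial of degree at most two passes through four of the points $(F_i,\,f_i(1-F_i))$, $1\le i\le n$, to which $(x_0,0)$ is added when $r\ne s$.*

*(H2) The matrix with rows $(1,F_i,F_i^2,F_i^3,f_i,f_iF_i,f_iF_i^2)$ has rank 7.*

*(H3) If $k=3$ or $k=n-1$, the matrix with rows $(1,z_i,\nu_i,z_i\nu_i,\nu_i^2,\nu_i',\nu_i\nu_i')$ has rank 7, where*
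$$z_i=\frac1{F_i-x_0},\qquad \nu_i=-z_i^2f_i(1-F_i)+\frac{z_i}2\sum_{l=1}^nf_l\big(1+z_l(1-F_l)\big).$$

**Theorem 2.4.** *Suppose $2<k<n$ and $d\ge d^*\ge6$. Let $F$ be $C^2$ on $(0,1)$, and let $\tilde F$ be any vector of absolutely continuous distribution functions with $\Pi_dg^{\tilde F}=\Pi_dg^F$ a.e. Then $\tilde F(t)=F(t)$ at every $t$ at which $F$ satisfies (H).*

*Consequently, if $P\in\mathcal P_d$ has marginals $F$ and (H) holds on a dense set of times, every law in $\mathcal P_d$ that generates the same data has marginals $F$.*

The competing marginals need not be smooth or heterogeneous, and neither joint law needs a density.

**Proposition 2.5.** *Suppose $2<k<n$ and $d^*\ge6$. Among vectors of $C^2[0,1]$ distribution functions with positive densities, those satisfying (H) at a given time form an open dense set. Hence those satisfying (H) on a dense set of times form a residual set.*

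## 3 Sieve estimation

The data are $N$ independent copies of $(Z,D)$. Let $\|\cdot\|_J$ be the supremum over $J$ of the Euclidean norm. For an integer $\gamma\ge1$, let $\|F\|_{C^\gamma}$ be the largest supremum norm on $[0,1]$ of the derivatives of orders $0,\dots,\gamma$. The last of these is understood as the Lipschitz constant of $F^{(\gamma-1)}$. Define
$$\rho_N=\begin{cases}N^{-1/2},& d>d^*,\\ (\log N/N)^{\gamma/(2\gamma+1)},& d=d^*,\ r>s,\\ (\log N/N)^{\gamma/(2\gamma+3)},& d=d^*,\ r\le s.\end{cases}$$
The inequality $r>s$ is the same as $k<n/2+1$.

### 3.1 Lower bound

**Theorem 3.1.** *Suppose $2<k<n$, $d\ge d^*$ and $\gamma\ge1$. Let $F^0$ have positive $C^\infty$ densities on $[0,1]$, and let $\mathcal U$ be any $C^\gamma$-ball of positive radius about $F^0$. For some $c>0$,*
$$\liminf_{N\to\infty}\ \inf_{\hat F}\ \sup_{P\in\mathcal P_d:\,F^P\in\mathcal U}P\big(\|\hat F-F^P\|_J\ge c\rho_N\big)\ge\tfrac14,$$
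*where the infimum is over all estimators.*

At $d=d^*$ there is a direction in which the marginal densities can move without affecting the projected equations. When $r\le s$, the accompanying movement of the distribution functions can also be cancelled, to leading order, by a change of clock. This accounts for the two exponents.

### 3.2 Estimator

Let $\Lambda$ be the set of vectors of distribution functions on $[0,1]$ with $F(0)=0$ and $\|F\|_{C^\gamma}\le R$, where $\gamma\ge3$. The sieve $\Sigma_N$ is any finite subset of $\Lambda$ that approximates each member of $\Lambda$ within $N^{-1/2}$ in $C^1$. Such a set exists by the Arzelà–Ascoli theorem.

Let $\hat G_N$ be the vector of empirical sub-distribution functions. Write $\Gamma(I)$ for the increment of a function $\Gamma$ over an interval $I$, and put $\omega(\ell)=\sqrt{\ell\log(e/\ell)}$. The estimator $\hat F_N$ minimizes over $\Sigma_N$ the criterion
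$$\hat Q_N(F)=\max_I\frac{\big|\Pi_d(\hat G_N-B(F))(I)\big|}{\omega(|I|)},$$
where $I$ ranges over dyadic subintervals of $[0,1]$ of length at least $N^{-3/4}$. This criterion differs from Komarova's in the projection and in the norm.

The analysis rests on an inverse of the linearized operator. For a $C^2$ perturbation $\delta$ of $F$, put
$$E=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\Pi_dg^{F+\epsilon\delta}=K\delta'+M\delta,$$
where $K(t)$ is the matrix of $v\mapsto\Pi_dg(F(t),v)$.

**Lemma 3.2.** *Suppose $2<k<n$ and $d\ge d^*\ge6$. Wherever $F$ satisfies (H),*
$$\delta=S_0E+S_1E'.\tag{3.1}$$
*If $d>d^*$ or $r>s$, then also*
$$\delta=S_2K\delta+S_3E,\tag{3.2}$$
*with $S_3=0$ when $d>d^*$. The matrix $S_0$ is a smooth function of $(F,f,f')(t)$, and $S_1,S_2,S_3$ are smooth functions of $(F,f)(t)$.*

**Theorem 3.3.** *Suppose $2<k<n$, $d\ge d^*\ge6$ and $\gamma\ge3$. Let $\Lambda_0\subseteq\Lambda$ be closed in the uniform metric, and let its members satisfy (H) throughout $J$. Then*
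$$\|\hat F_N-F^P\|_J=O_P(\rho_N),$$
*uniformly over $P\in\mathcal P_d$ with $F^P\in\Lambda_0$.*

If $F^0$ in Theorem 3.1 satisfies (H) on $J$ and $R>\|F^0\|_{C^\gamma}$, the members of $\Lambda$ in a small closed ball about $F^0$ can serve as $\Lambda_0$. The two theorems then give the exact minimax rate, including the logarithm.

## 4 Examples

**A 2-out-of-3 system.** This is the design used in Komarova's simulations, and here the construction of Theorem 2.2 is explicit. Take $J=[\frac13,\frac23]$, and let $\phi$ equal $3$ to the left of $J$, $0$ on $J$, and $-3$ to the right. Let $H$ be a distribution function with $H(t)=t$ outside $J$ and density $h$ uniformly close to 1. Put $\alpha(t)=2t(1-t)-2H(t)(1-H(t))h(t)$. Then
$$h(x_1)h(x_2)h(x_3)-\tfrac12\sum_{i=1}^3\alpha(x_i)\prod_{l\ne i}\phi(x_l)$$
is positive. Since $\int\alpha=\int\phi=0$, it is the density of pairwise independent lifetimes with marginals $H$. By (5.1) below, each autopsy density equals $2t(1-t)$, exactly as for three independent uniform lifetimes.

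**Proportional hazards.** Let $4\le k\le n-2$ and $n\ge9$. Suppose $1-F_i=(1-H)^{\lambda_i}$, where the $\lambda_i>0$ are distinct and $H$ is $C^2$ with positive density on $(0,1)$. After a change of time scale, this includes exponential lifetimes. Then (H) holds at every time.

To see this, write $1-F_i(t)=u_i=e^{-v_i}$, so that $f_i=cv_ie^{-v_i}$ with a common $c>0$. In the coordinate $u$, the points in (H1) lie on the graph of $-cu^2\log u$, $0\le u\le1$. Its third derivative never vanishes, so Rolle's theorem gives (H1). A failure of (H2) would give a nonzero function $a_0+\sum_{j=1}^3(a_j+b_jv)e^{-jv}$ with $n$ zeros, whereas Rolle's theorem allows at most six. Condition (H3) is not required.

For instance, in a 6-out-of-10 system with distinct exponential marginals, 6-wise independence identifies the marginals nonparametrically.

## 5 Appendix

**Proof of Proposition 2.1.** Let $w\perp V_{n-d}$. Writing $e_l=1\{X_l<X_i\}$ in the $i$-th term, we have almost surely
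$$w(D)1\{Z\le t\}=\sum_i1\{X_i\le t\}\sum_{A\ni i}w(A)\prod_{l\in A\setminus\{i\}}e_l\prod_{l\notin A}(1-e_l).$$
In the inner sum, the monomial $\prod_{l\in W}e_l$ has coefficient $\pm\sum_Aw(A)1\{A\setminus W=\{i\}\}$. This indicator belongs to $V_{n-|W|}$, so the coefficient vanishes when $|W|\ge d$. Every remaining term involves at most $d$ lifetimes, and so has the same expectation as under mutual independence. ∎

**Proof of Theorem 2.2.** For a signed density $\psi$, let $g^\psi$ be the density of its image under the autopsy map. If $\psi$ is continuous, so is $g^\psi$, and $\sup|g^\psi|\le C\sup|\psi|$. For $\psi=\prod_l\Phi_l'(x_l)$ with $\Phi_l(0)=0$,
$$g^\psi_A(t)=\Big(\prod_{l\in A}\Phi_l\Big)'(t)\prod_{l\notin A}\big(\Phi_l(1)-\Phi_l(t)\big).\tag{5.1}$$
Put $j=\min\{n-d,m\}\ge1$, so that $V_{n-d}=V_j$.

*Claim.* Let $\Delta:[0,1]\to V_j$ be continuous, vanish outside $J$, and satisfy $\sum_A\int\Delta_A=0$. Then $\Delta=g^\psi$ for a continuous $\psi$ whose $d$-dimensional marginals vanish, with $\sup|\psi|\le C\sup|\Delta|$.

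Fix a set $U$ with $|U|=j-1$. We use two kinds of products of the form above, with each $\Phi_l$ of class $C^1$. In both, $\Phi_l(1)=1$ for $l\in U$ and $\Phi_l(1)=0$ otherwise. Integrating out any $j$ variables therefore gives zero, so all $d$-dimensional marginals vanish.

For the first kind, pick $i\notin U$ and a continuous $\alpha$ that vanishes outside $J$ and has integral zero. Take $\Phi_i'=\alpha$, and $\Phi_l=1$ on $J$ for $l\ne i$. By (5.1),
$$g^\psi=(-1)^s\alpha\,\chi_{U\cup\{i\}}.$$

For the second kind, pick distinct $i,i'\notin U$, and take $\Phi_l=1$ on $J$ for all other $l$. Let $\Phi_i$ vanish to the left of $J$ and equal 1 on the second half of $J$. Let $\Phi_{i'}$ equal 1 on the first half of $J$ and vanish to the right of $J$. Then
$$g^\psi=(-1)^s1_J\big(\Phi_i'\chi_{U\cup\{i\}}+\Phi_{i'}'\chi_{U\cup\{i'\}}\big),\qquad \int g^\psi=(-1)^s\big(\chi_{U\cup\{i\}}-\chi_{U\cup\{i'\}}\big).$$

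Any two $j$-sets are connected by single exchanges, and their indicators $\chi$ have the same positive sum. So the last differences span $\{v\in V_j:\sum_Av_A=0\}$. Subtracting a combination of products of the second kind reduces the claim to the case $\int\Delta=0$. Now expand $\Delta$ in a basis of $V_j$ chosen among the indicators $\chi$, and use products of the first kind. Both steps are bounded linear operations, which proves the claim.

Let $P'$ be the law of $(\tilde F_i^{-1}(F_i(X_i)))_i$ under $P$. It belongs to $\mathcal P_d$ and has marginals $\tilde F$. Its density $p'$ is continuous and tends uniformly to that of $P$ as $\varepsilon\to0$. The transformations preserve $J$ and fix all other points, so $g^{P'}=g^P$ outside $J$.

Apply the claim to $\Delta=(\mathrm{Id}-\Pi_d)(g^P-g^{P'})$. Its total mass is zero because constants belong to $V_j$. For small $\varepsilon$, the function $p'+\psi$ is a positive density with the same $d$-dimensional marginals as $p'$. Its autopsy density is $g^P+\Pi_d(g^{P'}-g^P)$, which is (2.1) by Proposition 2.1. ∎

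**Pairings.** The proofs of Theorem 2.4 and Lemma 3.2 use the following notation. There $m\ge2$, $L\ge5$ and $n\ge7$.

Add $L-m$ *dummy* components with $F\equiv x_0$ and $f\equiv0$. They are failed from the outset if $r<s$ and never fail if $r>s$. Exactly $L$ of the $2L$ components are then failed at the autopsy. A *pairing* $\pi$ is a partition of the $2L$ indices into ordered pairs, none consisting of two dummies. Exactly $m$ of its pairs consist of real components. With $e_i(A)$ the indicator that $i$ is failed, put
$$p_\pi(x)=\prod_{(a,b)\in\pi}(x_a-x_b),\qquad w_\pi(A)=p_\pi(e(A)).$$
A set of fewer than $m$ components misses one of the real pairs, and exchanging the members of that pair reverses the sign of $w_\pi$. Hence $w_\pi\perp V_{m-1}$, and $w_\pi$ lies in the range of $\Pi_d$ for $d\ge d^*$.

Expanding the right-hand side shows that
$$\sum_Aw_\pi(A)\prod_{i\in A}\alpha_i\prod_{i\notin A}\beta_i=\prod_{(a,b)\in\pi}(\alpha_a\beta_b-\beta_a\alpha_b),\tag{5.2}$$
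where $(\alpha_i,\beta_i)=(x_0,1-x_0)$ for dummies. Let $x=F(t)$, put $\alpha=x+\epsilon f$ and $\beta=1-x$, and differentiate at $\epsilon=0$. With $\xi_i=f_i(1-x_i)$, $\sigma=\sum_if_i$, and $\partial_\xi$ the directional derivative, this gives
$$\theta_\pi:=\langle w_\pi,g(x,f)\rangle=\sigma p_\pi(x)+\partial_\xi p_\pi(x).\tag{5.3}$$
Under (H1), $p_\pi(x)\ne0$, and we write
$$u_\pi(\zeta)=\frac{\partial_\zeta p_\pi(x)}{p_\pi(x)}=\sum_{(a,b)\in\pi}\frac{\zeta_a-\zeta_b}{x_a-x_b}.$$

Let $Q=(a,b,a',b')$ be a quadruple with at most one dummy. Define its cross-ratio and the logarithmic derivative of that ratio:
$$\mathrm{cr}_Q(x)=\frac{(x_a-x_b)(x_{a'}-x_{b'})}{(x_a-x_{b'})(x_{a'}-x_b)},\qquad[\zeta]_Q=\partial_\zeta\log|\mathrm{cr}_Q(x)|.$$
The numerator and denominator describe two ways of pairing $Q$. Both extend to pairings that agree elsewhere, so $[\zeta]_Q$ is a difference of two values of $u_\pi(\zeta)$.

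The functional $[\cdot]_Q$ is nonzero and annihilates $1,x,x^2$. It therefore vanishes exactly when $\zeta$ agrees on $Q$ with a polynomial in $x$ of degree at most two. In particular, (H1) says that $[\xi]_Q\ne0$ for all $Q$.

Let $\mathcal N$ consist of the real indices and one dummy, if there is one. Fix a triple $T\subset\mathcal N$ that contains this dummy when it exists. Call $\zeta$ *quadratic* if $\zeta_i=q(x_i)$ on $\mathcal N$ for a polynomial $q$ of degree at most two. This is equivalent to $[\zeta]_{T\cup\{i\}}=0$ for all $i\in\mathcal N\setminus T$, and it holds if $u_\pi(\zeta)$ does not depend on $\pi$.

**Proof of Theorem 2.4.** Conditions (H) are open, so by continuity it suffices to prove $\tilde F=F$ a.e. on an open interval where they hold. Consider times in this interval at which $\tilde F$ is differentiable and $\Pi_dg^{\tilde F}=\Pi_dg^F$. Put $y=\tilde F(t)$, and mark the other quantities computed from $\tilde F$ with a tilde. Then $\tilde\theta_\pi=\theta_\pi$ for all $\pi$.

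Steps 1 and 2 show that at almost every such time there is a Möbius transformation $\phi$ with
$$y_i=\phi(x_i),\qquad i\in\mathcal N.\tag{5.4}$$
Step 3 shows that $\phi$ is the identity.

*Step 1: $m\ge3$.* Take any six-element set $I$ with $T\subset I\subset\mathcal N$. Choose a disjoint quadruple $Q$ that contains exactly one dummy if any are left. This is possible because $L\ge5$ and $n\ge8$. The other $2L-10$ indices include at most $L-5$ dummies, so they can be paired. Fix one way of doing so.

Split $I$ into two triples. The six bijections from the first to the second pair up $I$. Let $\mathbf a(x)\in\mathbb R^6$ list the corresponding products of differences, and let $\mathbf b(x)\in\mathbb R^2$ list those for the two ways of pairing $Q$. A dot denotes $\partial_\xi$. By (5.3), the $6\times2$ matrix of the resulting $\theta_\pi$ has the form
$$c\,\dot{\mathbf a}\,\mathbf b^\top+\mathbf a\,(c\,\dot{\mathbf b}+c'\mathbf b)^\top,\qquad c\ne0.$$

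An even and an odd bijection differ by a transposition. By (H1), the ratio $\dot{\mathbf a}_j/\mathbf a_j$ at any even bijection therefore differs from the ratio at any odd one. In particular, $\mathbf a,\dot{\mathbf a}$ are linearly independent. So are $\mathbf b,\dot{\mathbf b}$, since $[\xi]_Q\neq0$. The column space of the matrix is thus the plane spanned by $\mathbf a,\dot{\mathbf a}$. Computing the same matrix from $\tilde F$ shows that $\mathbf a(y),\partial_{\tilde\xi}\mathbf a(y)$ is another basis of this plane.

Consider the cubic form $\mathcal C(v)=\prod_{j\text{ even}}v_j-\prod_{j\text{ odd}}v_j$. We have $\mathcal C(\mathbf a(\cdot))\equiv0$, because both products use each of the nine differences once. Hence $\mathcal C(\mathbf a+\epsilon\dot{\mathbf a})=O(\epsilon^2)$, and likewise at $y$. Both $\mathbf a(x)$ and $\mathbf a(y)$ are therefore multiple roots of the restriction of $\mathcal C$ to the plane.

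That restriction is nonzero. Indeed, for even $j$, the vector $\dot{\mathbf a}-(\dot{\mathbf a}_j/\mathbf a_j)\mathbf a$ has a zero even entry and no zero odd entry. A nonzero binary cubic has at most one multiple root, so $\mathbf a(y)$ is a nonzero multiple of $\mathbf a(x)$.

The split was arbitrary, so the $y_i$, $i\in I$, are distinct and have the same cross-ratios as the $x_i$. Varying $I$ gives (5.4), with $\phi$ determined by $T$.

*Step 2: $m=2$.* First, $y_i\ne x_0$ for every real $i$. Otherwise $\tilde F_i$ has an extremum at $t$, so $\tilde f_i=0$, and $\tilde\theta_\pi=0$ whenever $\pi$ pairs $i$ with a dummy. But two such pairings that differ on a real quadruple $Q$ have values of $\theta_\pi/p_\pi(x)$ that differ by $[\xi]_Q\ne0$.

Thus $z$ and $\nu$ from (H3) are defined for both $F$ and $\tilde F$. Put $\Omega=\prod_{i\le n}(x_i-x_0)$ and $W_i=(z_i,\Omega\nu_i)\in\mathbb R^2$. Give $\mathbb R^2$ the bilinear form $v*v'=v_1v_2'+v_2v_1'$. Let $\pi$ have real pairs $(a,b),(a',b')$, with the dummy placed second in each other pair. Then $p_\pi(x)=\Omega(z_a-z_b)(z_{a'}-z_{b'})$, and (5.3) becomes
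$$\theta_\pi=(W_a-W_b)*(W_{a'}-W_{b'}).$$
These products therefore agree for $W$ and $\tilde W$ whenever the four indices are distinct.

No three $W_i$ are collinear. Otherwise $z_i^2\xi_i$ would be affine in $z_i$ at three indices, so $\xi_i=c_1(x_i-x_0)+c_2(x_i-x_0)^2$ there, contrary to (H1). For two disjoint triples, the $2\times2$ matrix of products of their difference vectors is consequently invertible. Hence no three $\tilde W_i$ are collinear either.

Taking products with the differences of a given triple now shows that, outside that triple, $\tilde W_i$ is an affine function of $W_i$. Since $n\ge7$, any four indices lie outside some triple, so one affine map works for all $i$. Its linear part preserves $*$, and so is diagonal or antidiagonal.

In the diagonal case, $\tilde z=\alpha z+\beta$ with $\alpha\ne0$, which gives (5.4). In the antidiagonal case,
$$\tilde z=\alpha\nu+\beta,\qquad\tilde\nu=\alpha_1z+\beta_1,\qquad\alpha\alpha_1\ne0.\tag{5.5}$$
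Suppose (5.5) holds at $t$ and along a sequence of other times tending to $t$. Solving for $\alpha,\beta$ from two indices with distinct $\nu_i$ extends them to functions differentiable at $t$. Differentiating along the sequence shows that $\tilde z'(t)$ lies in the span of $1,\nu,\nu'$.

Since $\tilde z_i'=-\tilde z_i^2\tilde f_i$, the definition of $\tilde\nu$ gives
$$\tilde z_i\tilde\nu_i=\tilde z_i'\big((1-x_0)\tilde z_i-1\big)+c\,\tilde z_i^2$$
with $c$ independent of $i$. Substituting (5.5) puts $z\nu$ in the span of $1,z,\nu,\nu^2,\nu',\nu\nu'$, contrary to (H3). So the times at which (5.5) holds are isolated from one another and form a null set.

*Step 3.* Write $\phi(x)=(c_1x+c_2)/\ell(x)$ with $\ell$ affine. Then $\phi(x_a)-\phi(x_b)$ is a constant multiple of $(x_a-x_b)/(\ell(x_a)\ell(x_b))$. Hence, identically in $x$,
$$p_\pi(\phi(x))=p_\pi(x)/\kappa(x),$$
with $\kappa\ne0$ independent of $\pi$. Put $\zeta_i=\tilde\xi_i/\phi'(x_i)$. By the chain rule, $\tilde\theta_\pi=\kappa^{-1}p_\pi(x)(c+u_\pi(\zeta))$, with $c$ independent of $\pi$. Comparison with (5.3) shows that $\zeta-\kappa\xi$ is quadratic, say equal to $q_1(x)$.

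The cross-ratios of $F$ and $\tilde F$ agree at almost all times, hence at all times near $t$. Differentiating in time and using their invariance under $\phi$ shows that $\tilde f/\phi'(x)-f$ is quadratic, say equal to $q_2(x)$. Since $\tilde\xi_i=\tilde f_i(1-y_i)$, we obtain
$$(f_i+q_2(x_i))(1-\phi(x_i))=\kappa f_i(1-x_i)+q_1(x_i).$$
After multiplication by $\ell(x_i)$, the coefficient of $f_i$ is a polynomial in $x_i$ of degree at most two. The other terms have degree at most three. By (H2), the coefficient of $f_i$ vanishes identically, so $1-\phi(u)=\kappa(1-u)$ for all $u$.

Thus $\phi$ is affine with slope $\kappa$, and $p_\pi(y)=\kappa^Lp_\pi(x)$. It follows that $\kappa^{L+1}=1$. Also $\kappa\ge0$, because $y_1\le1$ and $x_1<1$. Therefore $\kappa=1$ and $y=x$. The second assertion of the theorem follows from Proposition 2.1 and continuity. ∎

**Proof of Proposition 2.5.** The map $F\mapsto(F,f,f')(t)$ is continuous and open. Each condition fails on an algebraic set of such triples, so it suffices to show that each can hold. For (H1) this is clear. Conditions (H2) and (H3) concern seven linearly independent monomials evaluated at $n\ge7$ points, and they hold when the points are generic.

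For (H3) we must also check that $(z,\nu,\nu')$ varies freely. This follows if the linear map $f\mapsto\nu$ is invertible. When $x_0=1$, $\nu_i=-f_i/(1-F_i)$. When $x_0=0$, put $h_i=f_i/F_i$, so that $F_i\nu_i=\frac12\sum_lh_l-(1-F_i)h_i$. This map is singular only if $\sum_i(1-F_i)^{-1}=2$, which is impossible.

Intersecting over rational $t$ gives the last assertion. ∎

**Proof of Theorem 3.1.** Let $P^0$ be the product law with marginals $F^0$. Its autopsy densities are bounded away from zero on $J$. So if $g^P-g^{P^0}$ is bounded by $\eta$ and supported on a subinterval of $J$ of length $h$, the Kullback–Leibler divergence per observation is at most $C\eta^2h$.

For $d>d^*$, add to $F^0$ a fixed smooth bump supported in $J$, multiplied by $cN^{-1/2}$, and keep the lifetimes independent. The total divergence is $O(c^2)$. For small $c$, Le Cam's two-point bound gives the result.

Let $d=d^*<n$, so that the kernel of $\Pi_d$ is $V_{m-1}$. Fix a nonzero $C^\infty$ function $\beta$ supported in $(0,1)$. Place $\lfloor|J|/h\rfloor$ non-overlapping intervals $[t_j,t_j+h]$ in $J$, and put $\beta_j(t)=\beta((t-t_j)/h)$. Write $o_i=F_i/(1-F_i)$.

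*Case $r>s$.* At $F=F^0$, define
$$v_i=F_i\Big(o_i-\frac1r\sum_lo_l\Big),\qquad b_U=\prod_{l\in U}F_l\prod_{l\notin U}(1-F_l).$$
Then
$$g_A(F,v)=-b_A\sum_{l\notin A}o_l=-\sum_{|W|=s-1}b_{W^c}\,1\{A\cap W=\emptyset\}.$$
This is a nonzero element of $V_{m-1}$, so $v\ne0$ and $\Pi_dg(F,v)=0$. For $F^j=F^0+ch^\gamma\beta_jv$, the term of order $h^{\gamma-1}$ in $g^{F^j}-g^{F^0}$ is a multiple of $g(F,v)$. Hence
$$\Pi_d(g^{F^j}-g^{F^0})=O(h^\gamma).$$

*Case $r\le s$.* For any $F$, with hazard rates $\lambda_i=f_i/(1-F_i)$,
$$g^F_A=\prod_{l=1}^n(1-F_l)\cdot\frac d{d\epsilon}\Big|_{\epsilon=0}\prod_{i\in A}(o_i+\epsilon\lambda_i).$$
Multiply every survival function by a common positive factor $\kappa(t)$. This replaces $o_i$ by $(o_i+1-\kappa)/\kappa$ and $\lambda_i$ by $\lambda_i-\kappa'/\kappa$. On expanding the product, the two common shifts contribute only multiples of $\chi_U$ with $|U|<r=m$. So $\Pi_dg^F$ is multiplied by $\kappa^{n-r+1}=\kappa^k$.

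Now put $\tau_j(t)=t+ch^{\gamma+1}\beta_j(t)$ and define
$$1-F^j=(\tau_j')^{-1/k}\,(1-F^0\circ\tau_j).$$
The factor $\kappa^k=1/\tau_j'$ cancels the Jacobian of the time change, so $\Pi_dg^{F^j}=(\Pi_dg^{F^0})\circ\tau_j$. Hence
$$\Pi_d(g^{F^j}-g^{F^0})=O(h^{\gamma+1}),$$
whereas
$$F^j-F^0=\frac ck\,h^\gamma\beta'\Big(\frac{t-t_j}h\Big)(1-F^0)+O(h^{\gamma+1}).$$

In both cases $F^j=F^0$ outside the $j$-th interval and $\|F^j-F^0\|_{C^\gamma}=O(c)$. The vectors $F^0,F^1,F^2,\dots$ are at mutual distances of order $h^\gamma$. For small $c$, Theorem 2.2 supplies laws $P^j\in\mathcal P_d$ with marginals $F^j\in\mathcal U$. By (2.1), the divergences of their samples from that of $P^0$ are $O(Nh^{2\gamma+1})$ in the first case and $O(Nh^{2\gamma+3})$ in the second.

We apply Theorem 2.5 of Tsybakov (2009). It implies that if $M\to\infty$ hypotheses and a reference hypothesis are $2\eta$-separated, and each has divergence at most $\frac1{10}\log M$ from the reference, then eventually every estimator errs by at least $\eta$ with probability above $\frac12$ under one of them. Here $M=\lfloor|J|/h\rfloor$, and the divergence condition holds when $h^\gamma$ is a small multiple of $\rho_N$. ∎

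**Proof of Lemma 3.2.** Extend $\delta$ by zero to the dummies. Call a quantity *linear in $E$* if it is a linear function of $E(t)$ with coefficients smooth in $(F,f)(t)$. The number $E_\pi=\langle w_\pi,E\rangle$ is the first variation of $\theta_\pi=p_\pi(x)(\sigma+u_\pi(\xi))$.

*Step 1.* Apart from a term free of $\pi$ and a sum over the pairs of $\pi$, the ratio $E_\pi/p_\pi(x)$ equals $u_\pi(\delta)u_\pi(\xi)$. Take disjoint quadruples $Q,Q'$, pair the other indices in a fixed way, and form the mixed difference over the two ways of pairing each quadruple. The result is $[\delta]_Q[\xi]_{Q'}+[\xi]_Q[\delta]_{Q'}$. Thus $\lambda_Q+\lambda_{Q'}$ is linear in $E$, where $\lambda_Q=[\delta]_Q/[\xi]_Q$. This ratio depends neither on the ordering of $Q$ nor on which dummy it contains.

Each $T\cup\{i\}$ lies on an odd cycle of such relations. If there is at most one dummy, arrange nine indices in a circle and take nine successive blocks of four. Otherwise arrange seven real indices in a circle and take seven successive blocks of three, adjoining different dummies to the two blocks in each relation. In either case the remaining indices can be paired.

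Alternating summation around the cycle shows that each $[\delta]_{T\cup\{i\}}$ is linear in $E$. Therefore
$$\delta=q(x)+S_4E,$$
where $q(u)=q_0+q_1u+q_2u^2$ interpolates $\delta$ on $T$, and $S_4$ is smooth in $(F,f)$.

*Step 2.* The perturbation $q(x)$, whose coefficients depend on $t$, has first variation $E^0=E-K(S_4E)'-MS_4E$. To prove (3.1), it suffices to show that $q_0,q_1,q_2$ are linear in $E^0$.

Identically in $x$,
$$\partial_{q(x)}p_\pi(x)=c(x)p_\pi(x),\qquad c(x)=Lq_1+q_2\sum_{i=1}^{2L}x_i.$$
The variation of $\xi$ is $q'(x)\xi+\mu$, where $\mu=(1-x)(\partial_tq)(x)-fq(x)$. Differentiating the displayed identity in the direction $\xi$ and using (5.3) gives
$$E^0_\pi/p_\pi(x)=c'+u_\pi(c\,\xi+\mu),$$
with $c'$ independent of $\pi$. Hence $c\,\xi+\mu$ is quadratic up to a vector linear in $E^0$.

It follows that $f\cdot\big(c\,(1-x)-q(x)\big)$ is a cubic polynomial in $x$, up to a vector linear in $E^0$. Applying the least-squares left inverse of the matrix in (H2) shows that $c-q_0$, $c+q_1$ and $q_2$ are linear in $E^0$. Since $c+q_1=(L+1)q_1+q_2\sum_ix_i$, so are $q_1$ and $q_0$.

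*Step 3.* By (5.2), $\langle w_\pi,g(x,x)\rangle=rp_\pi(x)\ne0$, so $Kx\ne0$.

Suppose $r>s$, so that $x_0=0$. Let $v=q(x)$ be quadratic with $q(0)=0$ and $Kv=0$. By (5.3), $v(1-x)$ is also quadratic, which forces $\deg q\le1$. Then $v$ is a multiple of $x$, and so $v=0$. Thus the map $v\mapsto(Kv,([v]_{T\cup\{i\}})_i)$ is injective. Its least-squares left inverse and Step 1 give (3.2).

Suppose $d>d^*$. For distinct real $a,b$, pair the other $2L-2$ indices by some $\pi'$ with no pair of dummies. It has $m-1$ real pairs, so $w=e_a(1-e_b)w_{\pi'}$ is orthogonal to $V_{m-2}$ and lies in the range of $\Pi_d$. As in (5.2),
$$\langle w,g(x,v)\rangle=x_a(1-x_b)\big(p_{\pi'}(x)\,v_a/x_a+c''\big),$$
where $c''$ involves only the other indices. If $Kv=0$, this expression vanishes, and so does the one with $a,b$ exchanged. Hence $v_a/x_a=v_b/x_b$ for all $a,b$, and again $v=0$. So $K$ is injective, and (3.2) holds with $S_3=0$. ∎

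**Proof of Theorem 3.3.** Constants below are uniform in $P$. Write $F=F^P$, $G=\int_0^\cdot g^P$, $\delta=\hat F_N-F$, $\varepsilon=\|\delta\|_J$ and $\Theta=\Pi_d(g^{\hat F_N}-g^F)$.

*Step 1: sampling error.* We have $g^P_A\le\sum_if_i\le nR$. For $|I|=\ell\ge N^{-3/4}$ and $\lambda\ge1$, Bernstein's inequality gives
$$P\big(|(\hat G_N-G)_A(I)|>\lambda N^{-1/2}\omega(\ell)\big)\le2(\ell/e)^{c\lambda}.$$
The sum of these bounds over $A$ and dyadic $I$ tends to zero as $\lambda\to\infty$, uniformly in $N$. Fix $\lambda$, allow constants to depend on it, and work on the event that none of these deviations occurs.

By Proposition 2.1, the sieve approximation to $F$ has criterion at most $CN^{-1/2}$. Hence so does $\hat F_N$. It follows that $|\int_I\Theta|\le CN^{-1/2}\omega(|I|)$ for the dyadic intervals in the criterion.

Any interval is a union of at most two such intervals of each length, together with a remainder of length $O(N^{-3/4})$. Since $\Theta$ is bounded,
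$$\Big|\int_I\Theta\Big|\le CN^{-1/2}\omega(\ell)\quad\text{whenever }|I|\le\ell,\quad N^{-1/2}\le\ell\le1.\tag{5.6}$$

This implies $\varepsilon\to0$ uniformly. Otherwise the Arzelà–Ascoli theorem would give $C^1$ limits $F\in\Lambda_0$ and $\tilde F\in\Lambda$ that differ on $J$ but satisfy $\Pi_dg^{\tilde F}=\Pi_dg^F$. That contradicts Theorem 2.4.

*Step 2: linearization.* The Landau–Kolmogorov inequality gives $\|\delta'\|_J\le C\varepsilon^{1-1/\gamma}$. As $g(x,v)$ is linear in $v$,
$$\|\Theta-E\|_J\le C\varepsilon(\varepsilon+\|\delta'\|_J)\le C\varepsilon^{2-1/\gamma}.$$
Let $\varphi$ be a matrix function that vanishes outside a subinterval of $J$ of length at most $\ell$, with total variation $\mathrm{TV}(\varphi)$ on $\mathbb R$. Integration by parts and (5.6) give
$$\Big|\int\varphi E\Big|\le CN^{-1/2}\omega(\ell)\,\mathrm{TV}(\varphi)+C\varepsilon^{2-1/\gamma}\int|\varphi|.\tag{5.7}$$
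The set $\Lambda_0$ is compact in $C^2$ and $\gamma\ge3$. So the matrices of Lemma 3.2, and also $S_1'$, are uniformly bounded and Lipschitz on $J$.

We may assume $\varepsilon\ge N^{-1/2}$. Let $|\delta|$ attain its maximum over $J$ at $t$, and put $b=c\varepsilon^{1/\gamma}$ with $c$ small. Choose a smooth kernel $\varphi_b$ supported in a subinterval of $J$ of length $b$ with endpoint $t$. Require it to reproduce at $t$ all polynomials of degree below $\gamma$, with $\int|\varphi_b^{(j)}|\le Cb^{-j}$ for $j\le2$. Rescaling a fixed one-sided kernel achieves this. By Taylor's theorem,
$$\Big|\int\varphi_b\delta\Big|\ge\varepsilon-Cb^\gamma\ge\varepsilon/2.\tag{5.8}$$

*Step 3: $d=d^*$ and $r\le s$.* By (3.1), $\int\varphi_b\delta=\int(\varphi_bS_0-(\varphi_bS_1)')E$. Hence (5.7) and (5.8) give
$$\varepsilon\le C\sqrt{\log N/N}\;b^{-3/2}+C\varepsilon^{2-2/\gamma}.$$
The last term is $o(\varepsilon)$ because $\gamma>2$. Substituting $b=c\varepsilon^{1/\gamma}$ yields $\varepsilon\le C\rho_N$.

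*Step 4: the other cases.* Put $Y=K\delta$. By (3.2),
$$Y'=E+(K'-M)\delta=S_5Y+S_6E,$$
with $S_5,S_6$ bounded and Lipschitz. Let $\Psi$ solve $\Psi'=-\Psi S_5$ and equal the identity at the left end of $J$. Then $\Psi$ and $\Psi^{-1}$ are bounded, and $(\Psi Y)'=\Psi S_6E$.

By (5.7) with $\ell=1$, every increment of $\Psi Y$ is at most $C(N^{-1/2}+\varepsilon^{2-1/\gamma})$. For a fixed smooth probability density $\varphi$ supported in $J$, (3.1) gives
$$\int\varphi\,\Psi Y=\int\big(\varphi\Psi KS_0-(\varphi\Psi KS_1)'\big)E,$$
which obeys the same bound. Therefore $\|Y\|_J\le CN^{-1/2}+o(\varepsilon)$.

If $d>d^*$, then $\delta=S_2Y$, and so $\varepsilon\le CN^{-1/2}$. If $d=d^*$ and $r>s$, insert $\delta=S_2Y+S_3E$ into (5.8) and apply (5.7). This gives
$$\varepsilon\le C\sqrt{\log N/N}\;b^{-1/2}+o(\varepsilon),$$
and hence $\varepsilon\le C\rho_N$. ∎
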